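# THE PRICE OF ADAPTIVITY FOR CONCEPT CLASSES UNDER BANDIT FEEDBACK: CODED SHIELDS AND A SHARP THREE-TERM EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an additive $o(1)$, the price of adversarial adaptivity for concept classes in bandit multiclass classification. Let $\mathrm A(H)$ and $\mathrm B(H)$ be the optimal expected mistake bounds against adaptive and oblivious adversaries. Earlier work gave a family with $\mathrm A/\mathrm B\to\frac54$ and an upper bound of $6k$ for $k$ labels. First, we prove that
$$\sup_H\frac{\mathrm A(H)}{\mathrm B(H)}=\ln k+2\sqrt{\ln k}+\gamma+o(1),$$
where $\gamma$ is Euler's constant. The lower bound comes from a finite class whose easy labels encode its hard ones. The upper bound is explicit and holds for every concept class and every $k\ge3$. Second, we remove the dependence on the alphabet. Among classes of Littlestone dimension at most $d$, the supremum is $\ln d+2\sqrt{\ln d}+O(\ln\ln d)$. Third, the smallest class with ratio at least $\rho$ has $\exp\exp\big(\rho-2\sqrt\rho+O(\ln\rho)\big)$ functions.

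## 1 INTRODUCTION

Filmus et al. (2024) asked how much harder a concept class can become under bandit feedback when the adversary reacts to the learner. We answer this question up to an additive error that vanishes as the number of labels grows.

The setting is the mistake-bound model (Littlestone, 1988; Daniely et al., 2015) with $k$ labels, where the learner is told only whether each prediction was right. Write $\mathrm A$ and $\mathrm B$ for its adaptive and oblivious values, and put
$$R(k)=\sup\{\mathrm A(H)/\mathrm B(H):\ H\text{ a concept class with }k\text{ labels},\ 0<\mathrm B(H)<\infty\}.$$
Filmus et al. obtained a ratio of $\Omega(k)$ for the more general *pattern classes*, and their results imply $R(k)\le6k$. Anonymous (2026) proved that concept classes can separate the two values. That paper's towers have limiting ratio $\frac54$, and one of them has certified ratio above $1.2617$. Its Open Problem 6.1 asks for $R(k)$, and in particular whether $R(k)$ is unbounded and whether it is linear.

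The difficulty is repetition. An oblivious adversary may show the same point until the learner finds its label. A separating class must therefore keep many expensive labels available to the adaptive adversary, while no fixed target can charge for many of them.

**Contributions.** Throughout, $\ell_k=\sum_{j=1}^{k-1}1/j=\ln k+\gamma+O(1/k)$.

- **A sharp asymptotic family (Sections 3 and 4).** We construct finite classes $G_k$ with $k$ labels and ratio at least $\ell_k+2\sqrt{\ell_k}-o(1)$.
- **A matching cap (Section 5.1).** Every concept class with $k\ge3$ labels satisfies $\mathrm A\le(\ell_k+2\sqrt{\ell_k}+2/\ln\ell_k)\,\mathrm B$. Hence $R(k)=\ln k+2\sqrt{\ln k}+\gamma+o(1)$ (Theorem 4.4).
- **Necessary conditions that are attained (Section 5.2).** We find the first two terms of the worst ratio as a function of the Littlestone dimension, and of the cardinality, with no restriction on $k$.

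**What this does and does not resolve.** The ratio is unbounded, but it is exponentially smaller than for pattern classes. Beyond its order of growth, we identify the leading constant, an unbounded second term and the constant term. The construction needs very large $k$ and uses a code chosen by the probabilistic method. It does not determine $R(k)$ for any particular $k\geq 3$.

**Mechanism in one paragraph.** Searching the labels $0,1,2,\dots$ in order costs $j$ mistakes on label $j$. An adversary that draws label $j$ with probability about $1/(j\ln k)$ forces about $\ln k$ mistakes for each unit of search cost that positive feedback commits it to. Cheap *shield* labels explain the negative feedback afterwards. The second term comes from label $0$, whose search is free. A fixed target can charge for that label only by also showing shields. In our class the shields spell out a codeword that reveals all the large labels, so the two charges cannot be collected in full together. The adaptive adversary thus has two separate budgets. Mixing them with weights $\theta$ and $1-\theta$ leads to the quantity $\min_\theta\{\frac1\theta+\frac{\ell_k}{1-\theta}\}=(1+\sqrt{\ell_k})^2$.

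**Techniques.** *(1) Coded shields* let a learner decode a fixed target's large labels from occasional random probes. *(2) Two-queue balancing* keeps the adaptive adversary within both budgets on every time interval. *(3) A two-part potential* tracks the same two budgets in an arbitrary class and gives the cap. Shields come from Anonymous (2026). Encoding a target's branch in its other labels follows Chase et al. (2025), and the balancing is an instance of Blackwell's (1956) method. Appendix A.1 gives further credits.

**Reading the results and proofs.** The main text has the statements and short outlines. Complete proofs are in the appendices.

| Route | Statements | Proof locations |
|---|---|---|
| Basic tools | Lemma 2.3 | Appendix A |
| Construction | Lemmas 3.2 and 3.3 | Appendix B |
| Adaptive bound | Lemma 4.1; Theorem 4.2 | Sections C.1–C.2 |
| Oblivious bound | Theorem 4.3 | Section C.3 |
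| Cap | Lemma 5.1; Theorem 5.2 | Sections D.1–D.2 |
| Ratio | Theorem 4.4 | Section 4.4 |
| Necessary conditions | Theorem 5.3 | Section D.3 |

## 2 PROTOCOL AND BASIC TOOLS

A concept class is a nonempty set $H\subseteq Y^X$, where $|Y|=k$ is finite. We use the model of Filmus et al. (2024) and Anonymous (2026).

**Definition 2.1** (Bandit protocol)**.** *In round $t$ the adversary shows $x_t\in X$. The learner announces a distribution $\pi_t$ on $Y$, and the adversary then selects a distribution $\tau_t$ on $Y$. A prediction $\hat y_t\sim\pi_t$ and a label $y_t\sim\tau_t$ are drawn independently. The prediction is public, and the learner is told whether $\hat y_t=y_t$. The round is a* hit *if so and a* mistake *otherwise.*

For $V\subseteq H$, let $Y_V(x)=\{h(x):h\in V\}$ and $V_{x,y}=\{h\in V:h(x)=y\}$. Put $q(H)=\max_x|Y_H(x)|$. The *version space* consists of the hypotheses consistent with all feedback so far.

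An *oblivious* adversary fixes a sequence $(x_t,h(x_t))_t$ with $h\in H$ before play. An *adaptive* adversary may use the history, subject to
$$\operatorname{supp}\tau_t\subseteq Y_V(x_t),\qquad V\text{ the current version space}.\tag{1}$$
Thus the feedback must remain realizable, although the unrevealed labels need not be. The minimax expected numbers of mistakes are $\mathrm B(H)$ and $\mathrm A(H)$, respectively.

**Definition 2.2** (Serial value)**.** *A* tree for *a nonempty class $V$ is a finite rooted tree with a point of $X$ at each internal node and distinct labels on the edges leaving that node. The examples along each root-to-leaf path must be realized by a member of $V$. Walk down from the root, choosing a uniformly random child at every step, and collect $(n-1)/2$ at each internal node with $n$ children. The* serial value $\mathrm S(V)$ *is the supremum, over trees for $V$, of the expected total.*

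This iterates the one-point scheduling value of Anonymous (2026, Appendix F.4(iv)). The Littlestone dimension $\operatorname{Ldim}(V)$ is the largest depth of a perfect binary tree for $V$. Both quantities are nonnegative and monotone under inclusion, and $\operatorname{Ldim}(V)\le\log_2|V|$.

**Lemma 2.3** (Elementary bounds; Appendix A)**.** (a) (Repetition.) $\frac{q(H)-1}2\le\mathrm S(H)\le\mathrm B(H)$. (b) (Drops.) *Suppose $\mathrm S(V)<\infty$, fix $x$, and put $\delta_y=\mathrm S(V)-\mathrm S(V_{x,y})$ for $y\in Y_V(x)$. Every differentiable, convex, nonincreasing function $f$ on $[0,\infty)$ satisfies*
$$\sum_{y\in Y_V(x)}f(\delta_y)\le\sum_{j=0}^{|Y_V(x)|-1}f(j).$$

## 3 A SEPARATING CLASS WITH CODED SHIELDS

In Sections 3 and 4 and Appendices B and C, $k$ is larger than a suitable absolute constant. Set
$$\Lambda=\lceil\ln k\rceil,\quad s=\Lambda^3,\quad J=\Lambda^{10},\quad m=k-s,\quad L=k\Lambda,\quad K=k\Lambda^8,\quad T=k\Lambda^{10},$$
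$$a=\sqrt{\ell_m-\ln J-4},\qquad \lambda=\ell_m+2a-\frac2{\ell_m}.$$
Since $\ell_m=\ell_k-O(s/k)$, we have
$$\lambda=\ell_k+2\sqrt{\ell_k}-O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big),\qquad \Lambda\le\lambda\le2\Lambda.\tag{2}$$

The $k$ labels are the *core* labels $0,\dots,m-1$ and the *shields* $\sigma_r$, $r\in\mathbb Z_s$. A core label $j$ is *light* if $j<J$ and *heavy* otherwise. It has two costs,
$$c_1(j)=j,\qquad c_2(j)=1+\min\{j,J\}.$$
We use words whose letters are core labels and the symbol $*$. Put $c_i(*)=0$ and extend $c_i$ additively to words. Write $|v|_*$ for the number of stars in $v$, and $w_{<t}$ for $w_1\cdots w_{t-1}$.

**Definition 3.1** (Domain)**.** *The domain $X$ consists of the words $w$ with $|w|_*\le T$ such that every contiguous subword $v$ satisfies*
$$\lambda\,c_i(v)\le|v|_*+K\qquad(i=1,2).\tag{3}$$
*The* depth *of $x\in X$ is $|x|+1$. The* message *of $w\in X$ is $\mu(w)=\{(t,w_t):w_t\text{ is heavy}\}$, and $\mathcal M=\{\mu(w):w\in X\}$.*

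The domain contains the empty word and is closed under prefixes.

**Lemma 3.2** (Sizes; Appendix B)**.** *Every $w\in X$ satisfies $\sum_{t:\,w_t\ne*}(w_t+1)\le T/2$, has depth at most $2T$, and has at most $k$ heavy letters.*

**Lemma 3.3** (Code; Appendix B)**.** *There are maps $g_\mu:[2T]\to\mathbb Z_s$, for $\mu\in\mathcal M$, with the following property. For any $L$ distinct depths and any values prescribed there, fewer than $\Lambda$ messages $\mu$ have $g_\mu$ taking those values.*

**Definition 3.4** (The class)**.** *Let $w\in X$, $r\in\mathbb Z_s$, and $E\subseteq\{t:w_t=*\}$ with $|E|\le T/s$. At a point $x$ of depth $t$, define*
$$h_{w,r,E}(x)=\begin{cases}w_t,&t\le|w|,\ x=w_{<t},\ w_t\ne*,\\ 0,&t\in E,\ x=w_{<t},\\ \sigma_{g_{\mu(w)}(t)+r},&\text{otherwise.}\end{cases}$$
*The class $G_k$ consists of all these functions.*

Padding words to length $2T$ with a blank symbol shows that $|X|\le k^{2T}$. Hence $|G_k|\le k^{2T}s\,2^{2T}$, and
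$$\log_2|G_k|=O(k\Lambda^{11}).\tag{4}$$

## 4 TWO BUDGETS AND THE SHARP RATIO THEOREM

### 4.1 THE CRITICAL RATE

For $\theta\in[0,1]$, let $\bar c_\theta=(1-\theta)c_1+\theta c_2$. The next lemma will allow the adversary to force $\lambda$ mistakes per unit of $\bar c_\theta$, for every $\theta$.

**Lemma 4.1** (Rate; Section C.1)**.** *For every $\theta\in[0,1]$,*
$$\sum_{j=0}^{m-1}\frac1{1+\lambda\bar c_\theta(j)}\ge1.$$

### 4.2 ADAPTIVE ASYMPTOTICS

**Theorem 4.2** (Adaptive side)**.** $\mathrm A(G_k)\ge T(1-96\Lambda^{-4})$.

*Proof elements; full proof in Section C.2.* The adversary shows the word that records the hits and mistakes so far. It keeps one queue for each constraint in (3), chooses $\theta$ from the queue lengths, and draws a core label using the weights of Lemma 4.1. A second-moment bound shows that the queues rarely overflow before $T$ mistakes. The feedback is explained by the shift $r$ that the learner guessed least often, with $E$ covering those few guesses. □

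### 4.3 OBLIVIOUS ASYMPTOTICS

**Theorem 4.3** (Oblivious side)**.** $\mathrm B(G_k)\le T/\lambda+7T\Lambda^{-3}$.

*Proof elements; full proof in Section C.3.* The learner searches the light labels, then the shields, then the heavy labels. It also probes a random shield occasionally. Reaching the heavy labels at a point proves that the point is a prefix of the target word. Let $t^*$ be the greatest depth at which this happens before the message is narrowed to a short list. Up to lower-order terms, the learner pays $c_1$ on the letters up to $t^*$ and $c_2$ on the rest. By (3), these costs sum to at most $(T+2K)/\lambda$. □

### 4.4 THE RATIO

**Theorem 4.4** (Sharp ratio)**.** *As $k\to\infty$,*
$$\ell_k+2\sqrt{\ell_k}-O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big)\le\frac{\mathrm A(G_k)}{\mathrm B(G_k)}\le R(k)\le\ell_k+2\sqrt{\ell_k}+\frac2{\ln\ell_k}.$$
*In particular,*
$$R(k)=\ln k+2\sqrt{\ln k}+\gamma+O\Big(\frac1{\ln\ln k}\Big).$$

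*Proof.* Every shield is feasible at the empty word, so $\mathrm B(G_k)>0$ by Lemma 2.3(a). Theorems 4.2 and 4.3, with $\lambda\le2\Lambda$, give
$$\frac{\mathrm A(G_k)}{\mathrm B(G_k)}\ge\lambda\,\frac{1-96\Lambda^{-4}}{1+14\Lambda^{-2}}=\lambda-O(1/\Lambda).$$
Now apply (2). The upper bound is Theorem 5.2 below. The last assertion follows from $\ell_k=\ln k+\gamma+O(1/k)$. □

## 5 LIMITS TO AMPLIFICATION

### 5.1 CAPPING BOUNDS FOR ALL CONCEPT CLASSES

In this section $H$ is arbitrary. Both $H$ and its domain may be infinite.

**Lemma 5.1** (Two-part potential)**.** *Let $\mathrm S(H)<\infty$, $b>1$ and $\alpha>0$. Let $\omega$ map the nonempty subclasses of $H$ to $[1,\infty)$. Suppose that*
$$\sum_{y\in Y_U(x)}\omega(U_{x,y})\le\Big(1+\frac1b\Big)\omega(U)\quad\text{for all }U\text{ and }x,\tag{5}$$
$$\sum_{j=0}^{q(H)-1}\frac1{1+b+\alpha j}\le1.\tag{6}$$
*Then $\mathrm A(H)\le\alpha\,\mathrm S(H)+b\log_b\omega(H)$.*

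*Proof idea; details in Section D.1.* Let $W(V)$ be the infimum of the total $\omega$-weight of a cover of $V$. The potential is $\alpha\mathrm S(V)+b\log_bW(V)$. Its first part rewards hits on labels with a large drop $\delta_y$. Its second part rewards every label, through a combination of its hit and its miss. □

**Theorem 5.2** (Universal cap; Section D.2)**.** *If $k\ge3$ and $q(H)\le k$, then*
$$\mathrm A(H)\le\Big(\ell_k+2\sqrt{\ell_k}+\frac2{\ln\ell_k}\Big)\mathrm B(H).$$

The comparison with $\mathrm B$ uses Lemma 2.3(a), which needs the freedom to repeat an example. A pattern class need not allow this, so Theorem 5.2 is consistent with the $\Omega(k)$ bound of Filmus et al. (2024).

### 5.2 NECESSARY CONDITIONS FOR A LARGE SEPARATION

**Theorem 5.3** (Dimension and cardinality; Section D.3)**.** *Let $H$ range over concept classes with any finite label set and $0<\mathrm B(H)<\infty$. As $d\to\infty$, both*
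$$\sup_{\operatorname{Ldim}(H)\le d}\frac{\mathrm A(H)}{\mathrm B(H)}\qquad\text{and}\qquad\sup_{|H|\le2^d}\frac{\mathrm A(H)}{\mathrm B(H)}$$
*equal $\ln d+2\sqrt{\ln d}+O(\ln\ln d)$. Consequently, as $\rho\to\infty$, the least cardinality $n(\rho)$ of a class with ratio at least $\rho$ satisfies*
$$\ln\ln n(\rho)=\rho-2\sqrt\rho+O(\ln\rho).$$

This is the large-ratio counterpart of the result of Anonymous (2026) that the smallest class with ratio above $1$ has four functions.

## 6 DISCUSSION

### 6.1 CONCLUSION

The worst-case price of adaptivity for concept classes is $\ln k+2\sqrt{\ln k}+\gamma+o(1)$. Both bounds involve the same two resources: the search cost of the labels that are hit, and the number of hits. Coded shields keep these budgets almost entirely separate, and the two-part potential shows that no class can gain more than an additional $o(1)$.

### 6.2 THE REMAINING QUESTIONS

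**Open Problem 6.1.** *(a) What is the order of $R(k)-\ell_k-2\sqrt{\ell_k}$? Theorem 4.4 shows that it tends to zero but does not give its sign. (b) What is $R(3)$? (c) Is the ratio $\mathrm B(H)/\mathrm S(H)$ bounded by an absolute constant?*

### REPRODUCIBILITY STATEMENT

No proof relies on machine computation. The cited works supply the model and the credited ideas. The lemmas we use are all proved below.

## REFERENCES

Anonymous. The price of adaptivity in bandit multiclass classification: Minimal separation and sharp tower asymptotics. Manuscript under review for ICLR 2027, 2026.

Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

Zachary Chase, Steve Hanneke, Shay Moran, and Jonathan Shafer. Optimal mistake bounds for transductive online learning, 2025. arXiv:2512.12567.

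Amit Daniely and Tom Helbertal. The price of bandit information in multiclass online classification. In *COLT*, pp. 93–104, 2013.

Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*, pp. 773–836, 2023.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In *NeurIPS*, 2024. arXiv:2402.07453.

Venkatesan Guruswami. List decoding from erasures: Bounds and code constructions. *IEEE Transactions on Information Theory*, 49(11):2826–2833, 2003.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

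Leandros Tassiulas and Anthony Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

Neil Walton and Kuang Xu. Learning and information in stochastic networks and queues, 2021. arXiv:2105.08769.

## A PROTOCOL FOUNDATIONS AND RELATED WORK

*Proof of Lemma 2.3.* (a) A tree of depth one gives the first inequality. For the second, fix a tree for $H$ and draw the random walk before play. At each visited internal node, present its point, labeled by the chosen edge, for a block of $k$ rounds. The resulting sequence is realizable.

Fix the learner's random bits and condition on the walk reaching a given node with $n$ children. The history before that node's block is then determined, and the label is uniform among the $n$ edge labels. Let $\nu_y$ be the first round of the block in which the learner predicts $y$ when all feedback in the block is negative. Put $\nu_y=k+1$ if there is no such round. The true label $y$ causes at least $\nu_y-1$ mistakes.

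The values $\nu_y\le k$ are distinct and $n\le k$, so the $i$-th smallest $\nu_y$ is at least $i$. The block therefore costs at least $(n-1)/2$ on average. Sum over the nodes and average over the learner's bits. Some fixed sequence then costs at least the expected total of the tree.

(b) Take a nonempty $Z\subseteq Y_V(x)$. Attaching nearly optimal trees for the fibers $V_{x,y}$, $y\in Z$, to a root carrying $x$ gives
$$\mathrm S(V)\ge\frac{|Z|-1}2+\frac1{|Z|}\sum_{y\in Z}\mathrm S(V_{x,y}),\qquad\text{that is,}\qquad\sum_{y\in Z}\delta_y\ge\binom{|Z|}2.$$
Sort the drops as $0\le\delta_{(0)}\le\delta_{(1)}\le\cdots$. All partial sums of the sequence $\delta_{(j)}-j$ are then nonnegative. The numbers $p_j=-f'(\delta_{(j)})$ are nonnegative and nonincreasing. Convexity and summation by parts yield
$$\sum_j\big(f(j)-f(\delta_{(j)})\big)\ge\sum_jp_j(\delta_{(j)}-j)\ge0.\qquad\square$$

### A.1 RELATED WORK

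The closest works are Anonymous (2026) and Filmus et al. (2024). The former introduces shields as constant functions and uses a learner that probes them after a run of mistakes. Its constant caps apply to structured unions, such as those with disjoint label blocks. Our exception set $E$ resembles the device by which the latter separates deterministic from randomized learners.

The one-point repetition bound appears in both papers, and Filmus et al. attribute it to Daniely & Helbertal (2013). For two labels, $\mathrm S$ is the randomized Littlestone dimension of Filmus et al. (2023). The last step of Lemma 2.3(b) is the classical weak-majorization inequality. Exponentially weighted collections of learners or subclasses that split after bandit feedback appear in Auer & Long (1999), Daniely & Helbertal (2013) and Filmus et al. (2024). Our cover weight $W$ is a variant of these.

Chase et al. (2025) use a tree domain whose off-path labels randomly encode the target branch, in order to separate transductive from standard online learning. Our shields encode only the heavy letters, because the message must be much cheaper to learn than the whole word. Lemma 3.3 is the standard random-coding argument for list decoding from erasures; see Guruswami (2003). Section C.2 uses the quadratic drift argument of Blackwell (1956) and Tassiulas & Ephremides (1992). Walton & Xu (2021) explain the connection between those two works.

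## B THE CONSTRUCTION: FULL PROOFS

*Proof of Lemma 3.2.* Every core label satisfies $j+1\le c_1(j)+c_2(j)$. By (3), the sum is at most $2(T+K)/\lambda\le4T/\lambda\le T/2$. Thus $w$ has at most $T/2$ core letters and at most $T/J=k$ heavy letters. It has at most $T$ stars, so its depth is at most $3T/2+1\le2T$. □

*Proof of Lemma 3.3.* A message has at most $k$ pairs, so
$$|\mathcal M|\le(2Tk+1)^k\le k^{3k}\le e^{3L}\le s^{L/2},$$
where we used $s\ge e^6$. Choose all the values $g_\mu(t)$ independently and uniformly. There are at most $(2Ts)^L$ ways to prescribe $L$ depths and their values. A given set of $\Lambda$ messages matches a given prescription with probability $s^{-L\Lambda}$. The failure probability is therefore at most
$$(2Ts)^L|\mathcal M|^\Lambda s^{-L\Lambda}\le\big(2Ts\cdot s^{-\Lambda/2}\big)^L<1,$$
since $s^{\Lambda/2}\ge e^{3\Lambda}\ge k^3>2Ts$. □

## C SHARP ASYMPTOTICS: FULL PROOFS

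### C.1 THE RATE: PROOF OF LEMMA 4.1

Put $a_0=a$ and $a_j=1/j$ for $1\le j<m$. Then $\sum_ja_j=a+\ell_m$ and $\sum_ja_j^2\le a^2+2$. Moreover $\sum_ja_j^2c_1(j)=\ell_m$, while
$$\sum_ja_j^2c_2(j)\le a^2+\sum_{j\ge1}\frac1{j^2}+\sum_{j=1}^J\frac1j+\sum_{j>J}\frac J{j^2}\le a^2+\ln J+4=\ell_m.$$
Consequently, for every $\theta$,
$$\sum_ja_j^2\big(1+\lambda\bar c_\theta(j)\big)\le a^2+2+\lambda\ell_m=(a+\ell_m)^2.$$
By Cauchy–Schwarz,
$$(a+\ell_m)^2\le\Big(\sum_ja_j^2\big(1+\lambda\bar c_\theta(j)\big)\Big)\Big(\sum_j\frac1{1+\lambda\bar c_\theta(j)}\Big).$$
The last two inequalities prove the lemma. □

### C.2 ADAPTIVE LOWER BOUND: PROOF OF THEOREM 4.2

**Queues.** For $i=1,2$, put $\xi_i(*)=-1$ and $\xi_i(j)=\lambda c_i(j)$ for core labels $j$. Let $Q_i(x)$ be the largest sum of $\xi_i$ over a suffix of $x$, including the empty suffix. For any letter $e$,
$$Q_i(xe)=\max\{0,\ Q_i(x)+\xi_i(e)\}.\tag{7}$$
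Call $x\in X$ *active* if $|x|_*<T$ and $Q_1(x),Q_2(x)\le K/2$.

If $x$ is active, then $xe\in X$ for every letter $e$. Indeed, (3) says that each contiguous subword has $\xi_i$-sum at most $K$. The new subwords are suffixes of $xe$, and their sums are at most $K/2+\lambda k\le K$.

**Strategy.** The adversary maintains a transcript $x$, initially empty. While $x$ is active, it shows the point $x$ and sets $\theta=Q_2(x)/(Q_1(x)+Q_2(x))$, with $\theta=0$ if both queues vanish. It uses the distribution on core labels given by
$$\tau_j\propto\frac1{1+\lambda\bar c_\theta(j)}.$$
It appends $j$ to the transcript after a hit on $j$, and appends $*$ after a mistake. The transcript stays in $X$, so it becomes inactive within $2T$ rounds. From then on, and on histories this strategy does not generate, the adversary plays an arbitrary point and any label allowed by (1).

By Lemma 4.1, $\tau_j\le1/(1+\lambda\bar c_\theta(j))$. Also $\tau_j$ is nonincreasing in $j$, because both costs are nondecreasing. Hence
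$$\tau_j\lambda\bar c_\theta(j)\le1-\tau_j,\qquad\tau_j\le\frac1{j+1}.\tag{8}$$

**Legality.** Let the current transcript $x$ be active, and let $j$ be a core label. Put $w=xj\in X$ and $\mu=\mu(w)$. For $r\in\mathbb Z_s$, let $E_r$ be the set of past rounds $t$ in which the learner predicted $\sigma_{g_\mu(t)+r}$. These sets are disjoint. Every shield prediction was a mistake, so they consist of star positions of $w$. Thus some $r$ has $|E_r|\le T/s$, and $h=h_{w,r,E_r}$ belongs to $G_k$.

The point shown in a past round $t$ was $w_{<t}$. There are three cases.

- If the round was a hit, then $h(w_{<t})=w_t$ equals the prediction.
- If $t\in E_r$, then $h(w_{<t})=0$, whereas the prediction was a shield.
- In any other mistake round, $h(w_{<t})=\sigma_{g_\mu(t)+r}$. This differs from the prediction because $t\notin E_r$.

So $h$ is in the version space, and $h(x)=j$. This proves (1).

**Drift.** Fix an active transcript $x$ and condition on the learner's prediction. Let $e$ be the next letter, and write $Q=(Q_1(x),Q_2(x))$ and $\xi=(\xi_1(e),\xi_2(e))$. If a shield is predicted, then $\xi=(-1,-1)$. If the core label $j$ is predicted, (8) and $c_i(j)\le j+1$ give
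$$\mathbb E\langle Q,\xi\rangle=(Q_1+Q_2)\big(\tau_j\lambda\bar c_\theta(j)-(1-\tau_j)\big)\le0,$$
$$\mathbb E\|\xi\|^2\le2+2\tau_j\lambda^2(j+1)^2\le3\lambda^2k\le12k\Lambda^2.$$
In either case, (7) implies
$$\mathbb E\|Q(xe)\|^2\le\mathbb E\|Q+\xi\|^2\le\|Q\|^2+12k\Lambda^2.$$
Let $x_{\rm end}$ be the first inactive transcript. Summing over at most $2T$ rounds gives $\mathbb E\|Q(x_{\rm end})\|^2\le24k^2\Lambda^{12}$. By Markov's inequality, the probability that one of its queues exceeds $K/2$ is at most $96k^2\Lambda^{12}/K^2=96\Lambda^{-4}$. Otherwise $x_{\rm end}$ has $T$ stars, and the learner has made $T$ mistakes. □

### C.3 OBLIVIOUS UPPER BOUND: PROOF OF THEOREM 4.3

**The learner.** A *key* is a pair $(\mu,r)\in\mathcal M\times\mathbb Z_s$. Its shield at depth $t$ is $\sigma_{g_\mu(t)+r}$. The learner maintains a set $\mathcal C$ of keys, initially all of them. After a hit on a shield at depth $t$, it deletes the keys that have a different shield at that depth.

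A depth is *settled* if all keys in $\mathcal C$ have the same shield there. A label is *refuted at $x$* if it has been predicted at $x$ and was wrong. At a point $x$ of depth $t$, the learner applies the first rule that produces a prediction.

1. *Recall.* If there has been a hit at $x$, repeat that label. Otherwise, if all shields are refuted at some point $z$ that has a prefix $xj$ with $j$ a core label, predict $j$.
2. *Default.* If $t$ is settled and its common shield is not refuted at $x$, predict that shield.
3. *Probe.* If $t$ is unsettled, toss a fresh coin. With probability $1/s$, predict a uniformly random shield.
4. *Search.* Predict the first label in the order
$$0,1,\dots,J-1,\quad\sigma_0,\dots,\sigma_{s-1},\quad J,\dots,m-1$$
that is not refuted at $x$. Skip a heavy label $j$ unless $(t,j)\in\mu$ for some $(\mu,r)\in\mathcal C$.

**Invariants.** Fix a target $h=h_{w,r,E}$ and any instance sequence. It suffices to bound the expected number of mistakes over an arbitrary finite horizon. Call $x$ a *core point* or a *shield point* according to the type of $h(x)$. Core points are prefixes of $w$, so there is at most one at each depth.

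The true key $(\mu(w),r)$ is never deleted. Hence settled depths stay settled, and their common shield is that of the true key. The true label is never refuted or skipped, so Search is well defined. Recall never errs: if all shields are refuted at $z$, then $z$ is a prefix of $w$, so $xj$ is also a prefix of $w$ and $h(x)=j$.

Call a round *early* if fewer than $L$ depths are settled at its start, and *late* otherwise. All early rounds precede all late rounds. Applying Lemma 3.3 to each shift separately gives
$$|\mathcal C|<s\Lambda\quad\text{at the start of every late round.}\tag{9}$$

**Mistakes at shield points.** If the depth is settled, Recall or Default applies and is correct. If it is unsettled, there has been no hit at this point, so neither rule applies. Probe then produces a hit with conditional probability $1/s^2$.

A hit on a shield at an unsettled depth settles that depth and deletes at least one key. There are at most $L$ such hits in early rounds and, by (9), fewer than $s\Lambda$ in late rounds. The expected number of rounds at shield points of unsettled depth, and hence of mistakes at shield points, is therefore at most
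$$s^2(L+s\Lambda).\tag{10}$$

**Probes at core points.** Each wrong Search step at $x$ refutes a new label that precedes $h(x)$ in the order. After a correct step, Recall takes over at $x$. By Lemma 3.2, the total number of Search steps at core points is at most
$$\sum_{t:\,w_t\ne*}(w_t+1)+sk+|E|\le T/2+sk+T/s\le T.$$
Each coin toss leads to a probe with probability $1/s$ and to a Search step otherwise. The expected number of probes at core points is thus at most
$$T/(s-1).\tag{11}$$

**Default and Search mistakes at core points.** This bound holds for every outcome of the coins. Default errs at most once at each point. At the points $w_{<t}$ with $t\in E$, the label is $0$ and Search never errs. These points contribute at most $T/s$ mistakes.

It remains to treat the points $w_{<t}$ with $w_t\ne*$. Let $t^*$ be the greatest depth at which Search predicts a heavy label in an early round, and put $t^*=0$ if there is none. When this prediction is made, all shields are already refuted at that point. The point is therefore the core point $w_{<t^*}$. In every late round, Recall consequently applies to every $w_{<t}$ with $t<t^*$ and $w_t\ne*$.

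*Depths $t\le t^*$.* For $t<t^*$, a Default mistake can occur only in an early round and at a settled depth. Fewer than $L$ depths are settled at the start of the last early round. Allowing one more mistake at depth $t^*$ gives at most $L$ Default mistakes in total. At $w_{<t}$, Search errs at most $w_t=c_1(w_t)$ times if $w_t$ is light, and at most $c_1(w_t)+s$ times if it is heavy.

*Depths $t>t^*$.* If $w_t$ is light, Default and Search together err at most $1+w_t=c_2(w_t)$ times. Suppose $w_t$ is heavy. By the choice of $t^*$, Search predicts heavy labels here only in late rounds. The set $\mathcal C$ only shrinks, and each key proposes at most one heavy label at depth $t$. By (9), fewer than $s\Lambda$ heavy labels are ever tried here. The two rules thus err at most $1+J+s+s\Lambda=c_2(w_t)+s(1+\Lambda)$ times.

Applying (3) to the two parts of $w$ gives
$$c_1(w_1\cdots w_{t^*})+c_2(w_{t^*+1}\cdots w_{|w|})\le\frac{|w|_*+2K}\lambda\le\frac{T+2K}\lambda.$$
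There are at most $k$ heavy letters. The Default and Search mistakes at core points therefore number at most
$$\frac{T+2K}\lambda+\frac Ts+L+ks(1+\Lambda).\tag{12}$$

**Total.** Add (10), (11) and (12). Each of $2K/\lambda$ and $T/(s-1)$ is at most $2k\Lambda^7$. Each of $T/s$ and $s^2L$ equals $k\Lambda^7$. The remaining terms satisfy $L+ks(1+\Lambda)+s^3\Lambda\le k\Lambda^7$. The expected loss is thus at most $T/\lambda+7k\Lambda^7=T/\lambda+7T\Lambda^{-3}$. □

## D CAPPING BOUNDS AND NECESSARY CONDITIONS

### D.1 PROOF OF LEMMA 5.1

**Cover weight.** For nonempty $V\subseteq H$, let $W(V)$ be the infimum of $\sum_i\omega(U_i)$ over finite families of nonempty $U_i\subseteq H$ whose union contains $V$. Then $W$ is monotone and $1\le W(V)\le\omega(V)$. Put $N=\log_bW\ge0$.

Suppose $|Y_V(x)|\ge2$ and $y\in Y_V(x)$. Write $V_y^+=V_{x,y}$ and $V_y^-=V\setminus V_{x,y}$, both of which are nonempty. Split every member of a cover of $V$ into its nonempty fibers at $x$. The fibers with label $y$ cover $V_y^+$, and the others cover $V_y^-$. By (5), the ratios $p_\pm=W(V_y^\pm)/W(V)$ satisfy $p_++p_-\le1+1/b$. The weighted AM–GM inequality gives
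$$(bp_+)^{1/(b+1)}\,p_-^{\,b/(b+1)}\le\frac{bp_++bp_-}{b+1}\le1.$$
Taking logarithms to base $b$,
$$\big(N(V)-N(V_y^+)\big)+b\big(N(V)-N(V_y^-)\big)\ge1.\tag{13}$$

**One round.** Let $\Phi=\alpha\mathrm S+bN\ge0$. For every version space $V$ and point $x$, we give a prediction distribution such that
$$\mathbb E\big[\mathbf 1[\text{mistake}]+\Phi(V')-\Phi(V)\big]\le0\tag{14}$$
for every true label in $Y_V(x)$. Here $V'$ is the next version space.

If only one label is feasible, predict it. Otherwise define, for $y\in Y_V(x)$,
$$u_y=1-b\big(N(V)-N(V_y^-)\big)\le1,\qquad v_y=\Phi(V)-\Phi(V_y^+)\ge0.$$
After a hit on $y$, the bracket in (14) equals $-v_y$. After a wrong prediction of $y$, it is at most $u_y$, since $\mathrm S$ is monotone. With $\delta_y$ as in Lemma 2.3(b), inequality (13) gives
$$v_y\ge\alpha\delta_y+bu_y.$$

If some $u_y\le0$, predicting that $y$ proves (14). Otherwise $0<u_y\le1$ for all feasible $y$, and
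$$\sum_y\frac{u_y}{u_y+v_y}\le\sum_y\frac1{1+b+\alpha\delta_y}\le\sum_{j=0}^{q(H)-1}\frac1{1+b+\alpha j}\le1$$
by Lemma 2.3(b) and (6). Predict $y$ with probability $\pi_y=\kappa/(u_y+v_y)$, where $\kappa>0$ normalizes. Against the true label $z$, the left side of (14) is at most
$$\sum_y\pi_yu_y-\pi_z(u_z+v_z)=\kappa\Big(\sum_y\frac{u_y}{u_y+v_y}-1\Big)\le0.$$

**Summation.** By (1), inequality (14) holds in every round against every adaptive adversary. Since $\Phi\ge0$, the expected number of mistakes over any finite horizon is at most $\Phi(H)\le\alpha\mathrm S(H)+b\log_b\omega(H)$. Monotone convergence covers infinite play. □

### D.2 PROOF OF THEOREM 5.2

We may assume $\mathrm B(H)<\infty$, so that $\mathrm S(H)<\infty$ by Lemma 2.3(a). Take
$$b=\sqrt{\ell_k}>1,\qquad\alpha=b^2+b,\qquad\omega(U)=(b+1)^{\mathrm S(U)}.$$
Lemma 2.3(b) with $f(\delta)=(b+1)^{-\delta}$ gives (5), because $\sum_{j\ge0}(b+1)^{-j}=1+1/b$. The sum in (6) is at most
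$$\frac1{1+b}+\frac{\ell_k}\alpha=\frac1{1+b}+\frac b{1+b}=1.$$
Finally,
$$b\log_b(b+1)=b+\frac{b\ln(1+1/b)}{\ln b}\le b+\frac1{\ln b}.$$
Lemma 5.1 yields $\mathrm A(H)\le(b^2+2b+1/\ln b)\,\mathrm S(H)$. Substituting $b=\sqrt{\ell_k}$ and using $\mathrm S(H)\le\mathrm B(H)$ completes the proof. □

### D.3 PROOF OF THEOREM 5.3

Let $d$ be large and put $u=\ln d$. Since $\operatorname{Ldim}(H)\le\log_2|H|$, it suffices to bound the second supremum from below and the first from above.

**Lower bound.** Take $k=\lfloor d/u^{12}\rfloor$. By (4), $|G_k|\le2^d$. Since $\ell_k=u-O(\ln u)$, Theorem 4.4 shows that $G_k$ has ratio at least $u+2\sqrt u-O(\ln u)$.

**Upper bound.** Let $\operatorname{Ldim}(H)\le d$ and $q=q(H)$. If $q\le du^3$, Theorem 5.2 with $k=\lceil du^3\rceil$ gives ratio at most $u+2\sqrt u+O(\ln u)$.

Suppose instead that $q>du^3$. We apply Lemma 5.1 with
$$b=\frac q{du}>u^2,\qquad\alpha=u+3\ln u\le2u,\qquad\omega(U)=(bq)^{\operatorname{Ldim}(U)}.$$
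At any point, at most one fiber of $U$ has the same Littlestone dimension as $U$, since two such fibers would give a deeper tree. The fibers thus have total weight at most $\big(1+\frac{q-1}{bq}\big)\omega(U)$, which proves (5). For (6), comparison with an integral and the bound $1+\alpha du\le e\,du^2$ give
$$\sum_{j=0}^{q-1}\frac1{1+b+\alpha j}\le\frac1b+\frac{\ln(1+\alpha du)}\alpha\le\frac1{u^2}+1-\frac{\ln u-1}\alpha\le1.$$
Since $bq=b^2du$, we also have
$$b\log_b\omega(H)\le bd\Big(2+\frac{\ln(du)}{\ln b}\Big)\le bd\Big(2+\frac u{\ln u}\Big)\le bdu=q.$$
By Lemma 2.3(a), $q\le2(q-1)\le4\mathrm S(H)$. Hence $\mathrm A(H)\le(u+3\ln u+4)\,\mathrm B(H)$ in this case.

**Cardinality.** Fix a real constant $D$, and let $d$ be the integer nearest to $\exp(\rho-2\sqrt\rho+D\ln\rho)$. Then $u+2\sqrt u=\rho+D\ln\rho+O(1)$ and $\ln u=\ln\rho+o(1)$. For large $\rho$, the supremum over $|H|\le2^d$ therefore exceeds $\rho$ if $D$ is a sufficiently large positive constant. It is below $\rho$ if $-D$ is a sufficiently large positive constant. Since $\ln\ln2^d=u+O(1)$, the formula for $n(\rho)$ follows. □
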